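# Sharp Structure-agnostic Rates for Treatment Effect Estimation under General Covariate Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that black-box estimates of the outcome regression and the propensity score have squared errors $e$ and $f$. Jin and Syrgkanis proved that the doubly robust rate $1/n+ef$ is optimal for average treatment effects when the covariates are uniform on a cube. We determine how the optimal rate depends on the covariate law. Let $\rho_\nu(t)$ be, up to constants, the expected fraction of distinct values among $t$ draws from $\nu$. If the covariate law is unknown but at least as concentrated as an arbitrary law $\nu$, the minimax squared error has order

$$\frac1n+\min\{e,\rho\}\min\{f,\rho\},\qquad \rho=\rho_\nu\big(n\log(3+n\min\{e,f\})\big).$$

One explicit estimator attains this rate without knowing $e$, $f$ or $\nu$. If the covariate law is known to be $\nu$ and is sufficiently spread out, the rate is $1/n+f\min\{e,f+\rho_\nu(n^2f)\}$. The results are non-asymptotic and cover weighted effects and the effect on the treated. In both models they characterize when doubly robust learning is rate optimal.

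## 1 Introduction

Average treatment effects are often estimated in two steps: flexible learners fit the nuisance functions, and a doubly robust formula combines the fits (Robins et al., 1994; Chernozhukov et al., 2018). We ask when the second step can be improved if nothing is known about the fits except their accuracy.

We observe $n$ independent copies of $(X,D,Y)$, where the treatment $D$ and the outcome $Y$ are binary. Write $m(x)=\mathbb E[D\mid X=x]$ and $g(a,x)=\mathbb E[Y\mid D=a,X=x]$. Under consistency, ignorability and overlap, the weighted average treatment effect and the average effect on the treated are

$$\theta^{\rm WATE}=\mathbb E\big[w(X)(g(1,X)-g(0,X))\big],\qquad \theta^{\rm ATT}=\mathbb E[g(1,X)-g(0,X)\mid D=1].$$

The weight $w$ is given, and $w\equiv1$ gives the ordinary average treatment effect (ATE).

In the structure-agnostic framework of Balakrishnan et al. (2023), $g$ and $m$ are only assumed to lie within squared $L^2$ distances $e$ and $f$ of fixed estimates. Jin and Syrgkanis (2024) proved that the doubly robust rate $1/n+ef$ is then minimax for both targets, and later extended the theory to general linear functionals (Jin and Syrgkanis, 2025). Their treatment effect theorems take $X$ uniform on a cube, and the hard instances in the first paper use at least order $n^2$ cells. The theorems do not cover laws under which covariate values repeat, such as laws on diagnostic codes or postal codes.

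A separate literature treats covariates with $d$ categories, without black-box estimates. Zeng et al. (2024) proved the lower bound $1/n+(d/(n\log n))^2$ for $d\lesssim n\log n$, and Tan and Syrgkanis (2026) report a matching estimator. Zeng et al. also showed that knowing the covariate law does not give consistency throughout the range $d=o(n^2)$.

We prove a single rate with these two as endpoints. For $d$ categories it reads

$$\frac1n+\min\Big\{e,\frac d{n\ell}\Big\}\min\Big\{f,\frac d{n\ell}\Big\},\qquad \ell=\log(3+n\min\{e,f\}).\tag{1}$$

This strengthens the existing theory in both directions.

* **Lower bound.** The rate $1/n+ef$ is already unbeatable with order $n\ell\max\{e,f\}$ categories of unknown probabilities. This can be far fewer than $n$.
* **Upper bound.** With fewer categories, (1) can be polynomially smaller than both earlier rates. For $d=n^{2/3}$, $e=n^{-1/6}$ and $f=n^{-2/3}$, the doubly robust rate is $n^{-5/6}$ and the discrete rate is $n^{-2/3}/\log^2n$, whereas (1) is $1/n$.

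We also find the sharp rate for every sufficiently spread-out known covariate law. That result includes the model of Jin and Syrgkanis as a special case.

Other improvements on the product rate use smoothness (Bonvini et al., 2024), the treatment noise (Jin et al., 2025), or access to the learner's function class (Gu et al., 2026; Gu, 2026; Hu and Simchi-Levi, 2026). We use none of these. Related structure-agnostic work treats admissibility (Liu et al., 2026) and many-valued treatments (Kramer et al., 2026).

### 1.1 Technical contributions

For the lower bound, we perturb the two nuisance functions on separate scales and hide their correlation by randomizing the covariate masses. The divergence between the hypotheses is controlled by the *smaller* scale. This produces the logarithm $\ell$, which can be much smaller than $\log n$. Correlated random signs appear in Robins et al. (2009). Poissonization, moment matching, reweighting of the prior and the use of one heavy category come from Jiao et al. (2015), Wu and Yang (2016, 2019) and Zeng et al. (2024).

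For the upper bound, we construct an estimator whose bias at each covariate value is the doubly robust bias multiplied by a damped Fejér kernel. It keeps the product of the nuisance errors and suppresses that product on all but the rarest values. Its alternating coefficients follow the idea of Good–Toulmin extrapolation (see Orlitsky et al., 2016), and it is tuned by the method of Lepski (1991).

### 1.2 Notation

We write $\wedge$ and $\vee$ for minimum and maximum. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the numbers $c$ and $\gamma$ introduced below. The letter $e$ always denotes a squared error, and exponentials are written $\exp$.

## 2 Structure-agnostic estimation under a general covariate law

Let $X$ take values in a Borel subset $\mathcal X$ of a Euclidean space, possibly finite. Fix estimates $\hat m,\hat g$, radii $e_0,e_1,f\in(0,1]$ and a constant $c\in(0,1/2)$. For a set $\mathcal P$ of covariate laws, let $\mathcal F(\mathcal P)$ consist of all $P=(P_X,m,g)$ with $P_X\in\mathcal P$ and

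$$\|g(a,\cdot)-\hat g(a,\cdot)\|_{P_X,2}^2\le e_a\ \ (a=0,1),\qquad \|m-\hat m\|_{P_X,2}^2\le f,\qquad \tfrac c2\le m\le1-\tfrac c2 .$$

The last condition is overlap. For a fixed $\gamma\in(0,1)$, the minimax quantile risk is

$$\mathfrak M_{n,\gamma}(\mathcal F)=\inf_{\hat\theta}\sup_{P\in\mathcal F}\mathcal Q_{P,1-\gamma}\big(|\hat\theta-\theta(P)|^2\big),$$

where $\mathcal Q_{P,1-\gamma}$ is the $(1-\gamma)$-quantile under $P$. Estimators may be randomized.

For a law $\nu$ on $\mathcal X$, let $\tau_\nu(k)=\inf\{\nu(S^c):|S|\le k\}$ be the mass outside its $k$ largest atoms. Put $\varphi_{\nu,t}(x)=1\wedge(t\,\nu\{x\})^{-1}$, which equals one when $x$ is not an atom. Define

$$\rho_\nu(t)=\int\varphi_{\nu,t}\,d\nu=\min_{k\ge0}\Big\{\tau_\nu(k)+\frac kt\Big\},\qquad t>0.\tag{2}$$

The two expressions agree because $\int\varphi_{\nu,t}\,d\nu\le\nu(S^c)+|S|/t$ for every finite $S$, with equality at $S=\{x:\nu\{x\}>1/t\}$.

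The function $\rho_\nu$ is nonincreasing and equals one on $(0,1]$, and $t\rho_\nu(t)$ is nondecreasing. For integer $t$, the expected number of distinct values in $t$ draws is within a factor two of $t\rho_\nu(t)$.

The laws at least as concentrated as $\nu$ form the class

$$\mathcal P(\nu)=\{P_X:\tau_{P_X}(k)\le\tau_\nu(k)\text{ for all }k\}.$$

By (2), $\rho_{P_X}\le\rho_\nu$ on this class. If $\nu$ is atomless, then $\rho_\nu\equiv1$ and $\mathcal P(\nu)$ contains every law. If $\nu$ is uniform on $d$ points, then $\rho_\nu(t)=1\wedge(d/t)$ and $\mathcal P(\nu)$ consists of the laws with at most $d$ support points. Power laws and mixed discrete–continuous laws are also allowed.

## 3 Main results

**Assumption 1.** The functions $\hat m$, $\hat g(0,\cdot)$ and $\hat g(1,\cdot)$ take values in $[c,1-c]$, and $|w|\le1$.

**Assumption 2.** The set $\mathcal W=\{|w|\ge c\}$ satisfies $\int_{\mathcal W}\varphi_{\nu,t}\,d\nu\ge c\,\rho_\nu(t)$ for all $t>0$.

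Assumption 2 is used only for lower bounds. It is automatic for $w\equiv1$. For atomless or uniform $\nu$, it says only that $\nu(\mathcal W)\ge c$.

For the WATE, set $e=e_0\vee e_1$. For the ATT, set $e=e_0$ and $w\equiv1$. Throughout,

$$\ell=\log\big(3+n(e\wedge f)\big).$$

The law $\nu$, the radii, the weight and the estimates may all depend on $n$.

**Theorem 1 (unknown covariate law).** *Suppose that Assumptions 1 and 2 hold and $e\ge1/n$. For every $\nu$, and for both the WATE and the ATT,*

$$\mathfrak M_{n,\gamma}\big(\mathcal F(\mathcal P(\nu))\big)\asymp\frac1n+\big(e\wedge\rho_\nu(n\ell)\big)\big(f\wedge\rho_\nu(n\ell)\big).$$

The upper bound follows from a stronger, adaptive statement.

**Theorem 2 (adaptation).** *Under Assumption 1, each target has an estimator $\hat\theta$, depending only on the data and $(\hat m,\hat g,w,c,\gamma)$, with the following property. For all radii, every covariate law $P_X$ and every $P\in\mathcal F(\{P_X\})$, with probability at least $1-\gamma$,*

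$$|\hat\theta-\theta(P)|^2\lesssim\frac1n+\big(e\wedge\rho_{P_X}(n\ell)\big)\big(f\wedge\rho_{P_X}(n\ell)\big).$$

When the covariate law is known, the two nuisance errors play different roles.

**Theorem 3 (known covariate law).** *Suppose that Assumptions 1 and 2 hold, $e\ge1/n$, and $\rho_\nu(n^{1+c})\ge c$. For both targets,*

$$\mathfrak M_{n,\gamma}\big(\mathcal F(\{\nu\})\big)\asymp\frac1n+f\cdot\min\big\{e,\ f+\rho_\nu(n^2f)\big\}.$$

*For the WATE, this remains true if the overlap condition on the true $m$ is removed.*

**Corollary 4.** *For the WATE, the doubly robust estimator has worst-case risk of order $1/n+ef$ in both models. It is therefore rate optimal in Theorem 1 if and only if*

$$\min\Big\{nef,\ \frac{e\vee f}{\rho_\nu(n\ell)}\Big\}=O(1),$$

*and in Theorem 3 if and only if $\min\{nef,\ e/(f+\rho_\nu(n^2f))\}=O(1)$.*

**Remark.** For $\nu$ uniform on a cube, Theorem 3 gives the rate $1/n+ef$ of Jin and Syrgkanis (2024). They also display the norms of $w$, whereas our constants depend on $w$ through $c$. For $\nu$ uniform on $d\ge n^{1+c}$ points, Theorem 3 gives $1/n+\min\{ef,f^2+d/n^2\}$. For $\nu$ uniform on any number $d$ of points, Theorem 1 gives (1), and $e=f=1$ recovers the discrete rate quoted in the introduction.

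Sections 4 and 5 prove the lower bounds for the WATE. Appendix A proves the upper bounds and Corollary 4. Appendix B proves the preliminary lemmas, Appendix C treats the ATT, and Appendix D proves the $1/n$ lower bounds.

## 4 Proof of the lower bound in Theorem 1

In this section and the next, we keep $g(0,\cdot)=\hat g(0,\cdot)$, take $e=e_1$, and write $g,\hat g$ for $g(1,\cdot),\hat g(1,\cdot)$. We prove the bounds for

$$\theta(P)=\mathbb E[w(X)g(X)+h(X)],\tag{3}$$

where $h$ is any fixed function with $|h|\le1$. The choice $h=-w\hat g(0,\cdot)$ gives the WATE. Exchanging the treatment labels handles $e=e_0$.

By Appendix D, a term $G\le1$ of the rate needs a proof only when $G\ge A/n$ for a large constant $A$. In that case $n\ge A$. Set $\delta=(1-\gamma)/3$. We first choose a small constant $\varepsilon\le(c/6)\wedge(\delta/2)$ and then choose $A$. Implicit constants in the calculations depend on neither, and $o(1)$ denotes a quantity that tends to zero uniformly as $A\to\infty$ with $\varepsilon$ fixed.

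### 4.1 Preliminaries

The first lemma is a version of the method of fuzzy hypotheses (Tsybakov, 2009) that covers every quantile level.

**Lemma 5.** *Let $\Pi_\kappa$, $\kappa\in[0,1]$, be finitely supported priors, and let $Q_\kappa=\int P^{\otimes n}d\Pi_\kappa(P)$. Suppose that for some $\theta_0$ and $\Delta\ne0$, and all $\kappa$,*

$$\Pi_\kappa\big(P\in\mathcal F,\ |\theta(P)-\theta_0-\kappa\Delta|\le\delta|\Delta|/4\big)\ge1-\delta,\qquad {\rm TV}(Q_\kappa,Q_0)\le\delta.$$

*Then $\mathfrak M_{n,\gamma}(\mathcal F)\ge(\delta\Delta/4)^2$.*

The second lemma compares two mixtures on a single cell. The moment expansion in its proof is standard. We need the factor $\vartheta^2$ in its conclusion.

**Lemma 6.** *Let $z$ be a measure on $\mathcal X\times\{0,1\}^2$ of mass at most $B$, and let $J\ge12B$ be a positive integer. Let $H^0,H^1$ be random functions with values in $[-1,1]$, each with finitely many realizations. Suppose that:*

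1. *$\mathbb E\prod_{i\le k}H^0(o_i)=\mathbb E\prod_{i\le k}H^1(o_i)$ for all $k\le J$ and all points $o_1,\dots,o_k$;*
2. *$\mathbb P(H^0\equiv0)\ge\eta>0$;*
3. *$\mathbb E\|H^1-H^0\|_\infty\le\vartheta$ under some coupling.*

*Let $F^i$ be the marginal law of a Poisson process with random intensity $(1+H^i)z$. Then*

$$\chi^2(F^1\|F^0)\le2\eta^{-1}\vartheta^2B\,(6B/J)^J.$$

To assemble cells, take a fixed finite measure $Z_0$ and finitely many independent random intensities $Z_j$. Each $Z_j$ is drawn as $(1+H_j^1)z_j$ with probability $\kappa$, and as $(1+H_j^0)z_j$ otherwise. Let $\Lambda$ be the mass of $Z=Z_0+\sum_jZ_j$, and let $\Pi_\kappa$ be the law of $P=Z/\Lambda$. Write $\chi_j^2=\chi^2(F_j^1\|F_j^0)$.

**Lemma 7.** *If $\Lambda\ge2n$ always, $n\ge8/\delta$, and $\sum_j\chi_j^2\le\delta^2/2$, then ${\rm TV}(Q_\kappa,Q_0)\le\delta$ for all $\kappa$.*

Finally, we use classical Chebyshev extrapolation.

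**Lemma 8.** *For $J\ge2$, there are $y_0,\dots,y_J\in[J^{-2},1]$ and real $\omega_0,\dots,\omega_J$ such that*

$$\sum_i\omega_i=1,\qquad\sum_i\omega_iy_i^k=0\quad(1\le k\le J),\qquad\sum_i|\omega_i|\le9.$$

### 4.2 Choosing the covariate support

Put

$$\rho=\rho_\nu(n\ell),\qquad\rho_+=(e\vee f)\wedge\rho,\qquad\rho_-=e\wedge f\wedge\rho.$$

The term to be proved is $G=\rho_+\rho_-$, and we assume $G\ge A/n$. Then

$$n\rho_-\ge A,\qquad\log(n\rho_-)\le\ell\le2\log(3+n\rho_-).\tag{4}$$

The last inequality is immediate if $\rho_-=e\wedge f$. Otherwise $\rho_-=\rho_+$, and it follows from $n\le(n\rho_-)^2$.

Define

$$J=\lceil2\ell\rceil,\quad B=\frac J{18},\quad d=\lfloor\varepsilon\rho_+nJ\rfloor,\quad\alpha=c\sqrt{\frac{f\wedge\rho}{\rho_+}},\quad\beta=c\sqrt{\frac{e\wedge\rho}{\rho_+}}.$$

Thus $\alpha\vee\beta=c$ and $\alpha\wedge\beta=c\sqrt{\rho_-/\rho_+}$. Since $J\le3\ell$, for large $A$ we have

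$$d\ge\varepsilon\rho_+nJ/2,\qquad d+1\le6\varepsilon\rho n\ell\le c\rho n\ell.$$

Assumption 2 at $t=n\ell$ shows that $\mathcal W$ has at least $c\rho n\ell$ points. Choose distinct $x_0,\dots,x_d\in\mathcal W$.

### 4.3 The lower bound construction

Let $\hat P_x$ be the law with $X=x$ and nuisance functions equal to the estimates. Set $Z_0=2n\hat P_{x_0}$ and $z_j=B\hat P_{x_j}$. For each $1\le j\le d$, draw $(y,\xi,\zeta)$ as follows.

* With probability $|\omega_i|/(18J^2y_i)$, take $y=y_i$, a uniform sign $\xi$, and $\zeta=\pm\,{\rm sign}(w(x_j)\omega_i)\,\xi$. The plus sign defines $H_j^1$ and the minus sign defines $H_j^0$.
* With probability $1/(2J^2)$, take $(y,\xi,\zeta)=(1,0,0)$.
* Otherwise take $(y,\xi,\zeta)=(0,0,0)$.

The probabilities in the first item sum to at most $1/2$, so this is a valid distribution. The law of $y$ is the same under both hypotheses, and

$$\mathbb Ey\le J^{-2},\qquad\mathbb E[y\xi]=\mathbb E[y\zeta]=0,\qquad\mathbb E[y\xi\zeta]=\pm\frac{{\rm sign}\,w(x_j)}{18J^2}.\tag{5}$$

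With all functions evaluated at $x_j$, define

$$1+H_j=\begin{cases}y\,(1+\beta\xi/\hat g),&D=1,\ Y=1,\\ y\,(1-\beta\xi/(1-\hat g)),&D=1,\ Y=0,\\ y\,(1+\alpha\zeta),&D=0.\end{cases}$$

Then $|H_j|\le1$. The mass of $Z_j$ and the nuisance values at $x_j$ are

$$\lambda_j=By\big(1+(1-\hat m)\alpha\zeta\big),\qquad m=\frac{\hat m}{1+(1-\hat m)\alpha\zeta},\qquad g=\hat g+\beta\xi.\tag{6}$$

In particular, $|m-\hat m|\le\alpha/2$ and $|g-\hat g|\le\beta$, so overlap holds and $0\le g\le1$. At all other points, set the nuisance functions equal to the estimates. We now verify the conditions of Lemma 5.

**Lemma 9.** *For large $A$, ${\rm TV}(Q_\kappa,Q_0)\le\delta$.*

*Proof.* The function $H_j$ is affine in $(y,y\xi,y\zeta)$. A monomial of degree $k\le J$ in these variables has the form $y^k\xi^{k_1}\zeta^{k_2}$ with $k_1+k_2\le k$. Its means under the two hypotheses can differ only if $k_1$ and $k_2$ are both odd. Then $k\ge2$, and the difference is proportional to $\sum_i\omega_iy_i^{k-1}=0$. This proves condition 1 of Lemma 6.

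Condition 2 holds with $\eta=1/(2J^2)$. Flipping either $\xi$ or $\zeta$ turns one hypothesis into the other, so condition 3 holds with $\vartheta=2(\alpha\wedge\beta)/c=2\sqrt{\rho_-/\rho_+}$. Since $6B/J=1/3$, Lemma 6 and (4) give

$$\sum_j\chi_j^2\lesssim dJ^3\,3^{-J}\frac{\rho_-}{\rho_+}\le J^43^{-J}n\rho_-\le J^43^{-J}\exp(J/2)=o(1).$$

The last step uses $J\ge2\log A$. Now apply Lemma 7. ∎

**Lemma 10.** *Under each $\Pi_\kappa$, we have $P\in\mathcal F(\mathcal P(\nu))$ with probability at least $1-\varepsilon$.*

*Proof.* By (5) and (6), $\mathbb E\sum_{j\ge1}\lambda_j\le dB/J^2\le\varepsilon\rho_+n$. By Markov's inequality, with probability at least $1-\varepsilon$ the points $x_1,\dots,x_d$ have total $P_X$-mass at most $\rho_+/2$. On this event,

$$\|m-\hat m\|_{P_X,2}^2\le\rho_+\alpha^2\le f,\qquad\|g-\hat g\|_{P_X,2}^2\le\rho_+\beta^2\le e.$$

For $1\le k\le d$, the bound $d\le\rho n\ell/2$ and (2) give

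$$\tau_{P_X}(k)\le\rho/2\le\rho-k/(n\ell)\le\tau_\nu(k).$$

For $k>d$ we have $\tau_{P_X}(k)=0$. Hence $P_X\in\mathcal P(\nu)$. ∎

**Lemma 11.** *There are $\theta_0$ and $\Delta\gtrsim\varepsilon\sqrt G$ such that $\mathbb E_{\Pi_\kappa}(\theta(P)-\theta_0-\kappa\Delta)^2=o(1)\Delta^2$ for all $\kappa$.*

*Proof.* Write $\theta(P)=U/\Lambda$, where $U=\sum_{j\ge0}\lambda_j(wg+h)(x_j)$ and $\lambda_0=2n$. By (5), $\bar\Lambda=\mathbb E\Lambda$ lies in $[2n,3n]$ and does not depend on $\kappa$.

Expand $U$ using (6). Only the terms in $y\xi\zeta$ have means that depend on $\kappa$. Therefore $\mathbb EU/\bar\Lambda=\theta_0+\kappa\Delta$ for some $\theta_0$, with

$$\Delta=\frac{B\alpha\beta}{9J^2\bar\Lambda}\sum_{j=1}^d|w(x_j)|(1-\hat m(x_j))\gtrsim\frac{d\alpha\beta}{nJ}\gtrsim\varepsilon\sqrt{\rho_+\rho_-}.$$

The cells are independent and $\mathbb E\lambda_j^2\le4B^2\mathbb Ey\lesssim1$ for $j\ge1$. Hence ${\rm Var}\,U+{\rm Var}\,\Lambda\lesssim d$. Moreover $|\theta(P)|\le2$, and

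$$\theta(P)-\frac{\mathbb EU}{\bar\Lambda}=\frac{U-\mathbb EU-\theta(P)(\Lambda-\bar\Lambda)}{\bar\Lambda}.$$

The second moment of this difference is $\lesssim d/n^2\le\rho_+J/n$. Its ratio to $\Delta^2$ is $\lesssim J/(\varepsilon^2n\rho_-)$, which is $o(1)$ by (4). ∎

For large $A$, Lemmas 9–11 and Markov's inequality verify the conditions of Lemma 5. Thus $\mathfrak M_{n,\gamma}\gtrsim\varepsilon^2G$, which proves the lower bound.

## 5 Proof of the lower bound in Theorem 3

The covariate masses can no longer be randomized. We match moments through the propensity score instead.

### 5.1 Partitioning the covariate space

Partition $\mathcal W$ into finitely many cells $\mathcal X_j$, each of which is a single atom or has mass at most $n^{-2}$. To do so, separate finitely many atoms, merge the remaining atoms into one small cell, and subdivide the atomless part. Put $\pi_j=\nu(\mathcal X_j)$. For $t\le n^2$,

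$$\sum_j(\pi_j\wedge t^{-1})=\int_{\mathcal W}\varphi_{\nu,t}\,d\nu\in[c\rho_\nu(t),\rho_\nu(t)].\tag{7}$$

### 5.2 The lower bound construction

Fix an odd integer $J$, amplitudes $\alpha,\beta\in(0,c^2/2]$, and probabilities $q_j\le1/2$. Only cells with $\pi_j\le1/(24n)$ will be used.

Cell $j$ is *active* with probability $q_j$. On an active cell, draw $I\sim{\rm Bin}(J,1/2)$, put $\xi=\pm(-1)^I$ according to the hypothesis, and set

$$m(x)=\hat m(x)+\frac{\alpha I}J,\qquad g(x)=\hat g(x)+\frac{\beta\xi\,{\rm sign}\,w(x)}{m(x)}.$$

Everywhere else the nuisance functions equal the estimates. Overlap holds and $0\le g\le1$. If the active cells have total mass $M$, then

$$\|m-\hat m\|_{\nu,2}^2\le\alpha^2M,\qquad\|g-\hat g\|_{\nu,2}^2\le\beta^2M/c^2.\tag{8}$$

**Divergence.** Let $\hat P=(\nu,\hat m,\hat g)$. Let $z_j$ be the restriction of $2n\hat P$ to cell $j$, and let $Z_0$ be its restriction to the complement of the cells used. Then $\Lambda=2n$ and $P_X=\nu$.

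The conditional probabilities $mg$, $m(1-g)$ and $1-m$ are affine in $(I,\xi)$. So is the relative perturbation $H_j$, and $|H_j|\le\alpha/c+\beta/c^2\le1$. We check the conditions of Lemma 6 with $B=2n\pi_j$.

1. A monomial $I^{k_1}\xi^{k_2}$ of degree at most $J$ can distinguish the hypotheses only if $k_2$ is odd. Then $k_1<J$, and $\mathbb E[(-1)^II^{k_1}]=0$.
2. The cell is inactive with probability at least $1/2$.
3. One hypothesis becomes the other if we flip $\xi$ and keep $I$. Since $J$ is odd, the same happens if we replace $I$ by $J-I$ and keep $\xi$. Hence we may take $\vartheta=2q_j(\alpha\wedge\beta)/c^2$.

It follows that

$$\sum_j\chi_j^2\lesssim(\alpha\wedge\beta)^2\sum_jq_j^2(12n\pi_j)^{J+1}.\tag{9}$$

**Separation.** The finite-difference formula for $1/x$ and the bound $J!\ge(J/3)^J$ give

$$\mathbb E\frac{(-1)^I}{\hat m+\alpha I/J}=\frac{2^{-J}J!\,(\alpha/J)^J}{\prod_{i=0}^J(\hat m+\alpha i/J)}\ge(\alpha/6)^J.$$

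Consequently $\mathbb E_{\Pi_\kappa}\theta=\theta_0+\kappa\Delta$, where

$$\Delta\ge2c\beta(\alpha/6)^J\,\mathbb EM,\qquad{\rm Var}_{\Pi_\kappa}\theta\le\sum_{j\text{ used}}\pi_j^2\le\frac1n.\tag{10}$$

If $\Delta^2\gtrsim\varepsilon^2G$ and $G\ge A/n$, this variance is $o(1)\Delta^2$.

Put $t=n^2f$, $\rho=\rho_\nu(t)$ and $\mu=e\wedge\rho$. The required term satisfies $f\min\{e,f+\rho\}\le f\mu+f(e\wedge f)$. The first summand dominates when $\mu\ge f$, and the second dominates otherwise.

### 5.3 Case 1: $\mu\ge f$

Let $G=f\mu\ge A/n$. Use all cells with $\pi_j\le1/(24n)$, and take

$$J=1,\qquad\alpha=\frac{c^2}2\sqrt{f/\mu},\qquad\beta=\frac{c^2}2,\qquad q_j=\frac{\varepsilon\mu}\rho\Big(1\wedge\frac1{t\pi_j}\Big).$$

At most $24n$ cells are discarded. For large $A$, they contribute at most $24n/t\le24\mu/A\le c\rho/2$ to (7). Hence $c\varepsilon\mu/2\le\mathbb EM\le\varepsilon\mu$.

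With probability at least $1-\varepsilon$ we have $M\le\mu$, and then (8) gives $P\in\mathcal F(\{\nu\})$. Since $q_j\pi_j\le\varepsilon/t$, inequality (9) gives

$$\sum_j\chi_j^2\lesssim\frac f\mu\,n^2\cdot\frac\varepsilon t\cdot\varepsilon\mu=\varepsilon^2.$$

Finally, (10) gives $\Delta\gtrsim\varepsilon\sqrt{f\mu}$. For small $\varepsilon$ and large $A$, Lemmas 5 and 7 yield $\mathfrak M_{n,\gamma}\gtrsim\varepsilon^2G$.

### 5.4 Case 2: $\mu<f$

Let $G=f(e\wedge f)\ge A/n$. Use the cells with $\pi_j\le2c^{-2}n^{-1-c}$, a threshold below $1/(24n)$ for large $A$. The sum in (7), evaluated at $n^{1+c}$, is at least $c^2$, and the discarded cells contribute at most $c^2/2$ to it. The cells used therefore have total mass at least $c^2/2$.

Let $J$ be the smallest odd integer with $J\ge2/c$, and take

$$\alpha=\frac{c^2}2,\qquad\beta=\frac{c^2}2\sqrt{1\wedge(e/f)},\qquad q_j=\varepsilon f.$$

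With probability at least $1-\varepsilon$ we have $M\le f$, and then (8) gives $P\in\mathcal F(\{\nu\})$. By (9), $\sum_j\chi_j^2\lesssim n\cdot n^{-cJ}\le1/n=o(1)$. By (10), $\Delta\gtrsim\varepsilon f\beta\gtrsim\varepsilon\sqrt G$. Lemmas 5 and 7 complete the proof. ∎

## 6 Conclusion

The structure-agnostic optimality of doubly robust learning depends on the covariate law through the function $\rho_\nu$. When the law is unknown and the product rate is slower than parametric, the method is optimal exactly when both squared nuisance errors are at most of order $\rho_\nu(n\ell)$. Otherwise, repeated covariate values give a faster rate, and one estimator attains it adaptively. For known laws we have assumed $\rho_\nu(n^{1+c})\ge c$. We have not tracked the sharp dependence on the overlap constant or on the weight.

## Appendix A. Estimators and upper bounds

Let $\psi_a=\mathbb E[w(X)g(a,X)]$, so that $\theta^{\rm WATE}=\psi_1-\psi_0$. We describe estimators of $\psi_1$. Exchanging the labels gives estimators of $\psi_0$. Write $u=m-\hat m$ and $v=g(1,\cdot)-\hat g(1,\cdot)$.

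### A.1 An extrapolated doubly robust estimator

Put $n'=n/2$, draw $N\sim{\rm Poi}(n')$, and use the first $N$ observations. We analyze the estimator on an infinite sample and handle the event $N>n$ at the end.

For integers $L,k\ge0$, with $0^0=1$, define

$$r_L(k)=\frac{2\,k!\,(-4L)^k}{(2k+2)!}.$$

Then $r_L(0)=1$ and $r_0(k)=\mathbf 1\{k=0\}$. The cosine series gives

$$R_L(t):=\mathbb E\,r_L({\rm Poi}(t))=\exp(-t)\,\frac{\sin^2\sqrt{Lt}}{Lt},\qquad0\le R_L(t)\le1\wedge\frac1{Lt},\tag{11}$$

where the fraction is read as one when $Lt=0$. From $\binom{2k+2}{k+1}\ge4^{k+1}/(2k+2)$ we obtain

$$|r_L(k)|\le\frac{L^k}{(k+1)!}\le\exp(2L)\,2^{-k}.\tag{12}$$

At a covariate value $x$, let $N_1$ and $N_0$ count the treated and control observations. Let $\bar V$ be the average of $Y-\hat g(1,x)$ over the treated ones, with $\bar V=0$ if there are none. Put $\hat o=(1-\hat m(x))/\hat m(x)$ and

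$$\Gamma_L=N_0+N_1-N_0\,r_L(N_1)+\hat o\,N_1\,r_L(N_1-1),$$

where the last term is zero if $N_1=0$. Define

$$\hat\psi_{1,L}=\frac1{n'}\sum_{x\text{ observed}}w(x)\big\{(N_0+N_1)\hat g(1,x)+\bar V\,\Gamma_L\big\}.$$

A value observed exactly once contributes the usual doubly robust score, for every $L$.

**Lemma 12.** *Let $P\in\mathcal F(\{P_X\})$ and write $\rho(\cdot)=\rho_{P_X}(\cdot)$. For $L\ge1$,*

$$|\mathbb E\hat\psi_{1,L}-\psi_1|^2\lesssim(e_1\wedge\rho(nL))(f\wedge\rho(nL)),$$

$${\rm Var}\,\hat\psi_{1,0}\lesssim\frac1n,\qquad{\rm Var}(\hat\psi_{1,L}-\hat\psi_{1,0})\lesssim\frac{\exp(4L)\rho(n)}n.$$

*Proof.* **Bias.** At an atom $x$, put $\lambda=n'P_X\{x\}$ and $t=\lambda m(x)\in[c\lambda/2,\lambda]$. The counts $N_1\sim{\rm Poi}(t)$ and $N_0\sim{\rm Poi}(\lambda-t)$ are independent, and different atoms are independent. We have $\Gamma_L=0$ when $N_1=0$. Given counts with $N_1\ge1$, the average $\bar V$ has mean $v(x)$ and variance at most $1/N_1$.

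Since $\mathbb E[N_1r_L(N_1-1)]=tR_L(t)$,

$$\mathbb E[\bar V\Gamma_L]=v\{\lambda-(\lambda-t)R_L(t)+\hat o\,tR_L(t)\}=\lambda v\Big\{1+\frac u{\hat m}R_L(t)\Big\}.$$

Observations outside the atoms have distinct covariates almost surely, so they contribute doubly robust scores. Together,

$$\mathbb E\hat\psi_{1,L}-\psi_1=\int\frac{w\,u\,v}{\hat m}\,R_L\big(n'P_X\{x\}m(x)\big)\,dP_X(x).$$

By (11) and overlap, the factor $R_L$ is $\lesssim\varphi:=\varphi_{P_X,nL}$. Since $|u|,|v|,\varphi\le1$, we have $\int v^2\varphi\,dP_X\le e_1\wedge\rho(nL)$ and $\int u^2\varphi\,dP_X\le f\wedge\rho(nL)$. Cauchy–Schwarz gives the bias bound.

**Variance at $L=0$.** Before division by $n'$, the $\hat g$ term and the contribution from outside the atoms are Poisson sums of bounded variables. Their variances are $\lesssim n$. At an atom,

$$\Gamma_0=N_0+N_1-N_0\mathbf 1\{N_1=0\}+\hat o\,\mathbf 1\{N_1=1\},$$

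so ${\rm Var}\,\Gamma_0\lesssim\lambda+(\lambda+\lambda^2)\exp(-t)\lesssim\lambda$. Also $\mathbb E[\mathbf 1\{N_1\ge1\}/N_1]\le1\wedge(2/t)$. Conditioning on the counts gives

$${\rm Var}(\bar V\Gamma_0)\le{\rm Var}\,\Gamma_0+\mathbb E\Big[\frac{\Gamma_0^2}{N_1};N_1\ge1\Big]\lesssim\lambda+(\lambda+\lambda^2)\Big(1\wedge\frac2t\Big)\lesssim\lambda.$$

Summing over atoms proves the first variance bound.

**Variance of the difference.** Only atoms contribute. By (12),

$$|\bar V(\Gamma_L-\Gamma_0)|\lesssim\exp(2L)\,2^{-N_1}(N_0+N_1).$$

The second moment of the right side is $\lesssim\exp(4L)(\lambda+\lambda^2)\exp(-3t/4)\lesssim\exp(4L)(\lambda\wedge1)$. The sum of $\lambda\wedge1$ over all atoms is at most $n\rho(n)$. ∎

### A.2 Proof of Theorem 2

Let $\hat\theta_L=\hat\psi_{1,L}-\hat\psi_{0,L}$. The same argument applies to $\hat\psi_{0,L}$ alone, with $e=e_0$, and Appendix C uses that version.

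Let $K$ be the number of distinct covariate values among the $N$ observations. For a large constant $A_0=A_0(c,\gamma)$, set

$$T_L=A_0\exp(3L)\frac{\sqrt{K+1}}n,\qquad\bar L=\lceil\log(3n)\rceil.$$

Let $\hat L$ be the smallest $L\in\{1,\dots,\bar L\}$ such that $|\hat\theta_L-\hat\theta_{L'}|\le4T_{L'}$ for all $L\le L'\le\bar L$. Output $\hat\theta_{\hat L}$ clipped to $[-1,1]$, or zero if $N>n$.

Clipping proves the theorem when $n<8/\gamma$. Otherwise $\mathbb P(N>n)\le2/n\le\gamma/4$. We use three further events, each of probability at least $1-\gamma/4$.

1. **$K+1\asymp n\rho(n)$.** The variable $K$ is a sum of independent Bernoulli variables and a Poisson variable. Hence ${\rm Var}\,K\le\mathbb EK\asymp n\rho(n)$, and $n\rho(n)\ge1$. Markov's inequality gives the upper bound. Chebyshev's inequality gives the lower bound if $\mathbb EK\ge32/\gamma$, and $K+1\ge1$ gives it otherwise.
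2. **$|W_0|\lesssim n^{-1/2}$,** where $W_0=\hat\theta_0-\mathbb E\hat\theta_0$. This follows from Lemma 12.
3. **$|W_L|\lesssim\exp(3L)\sqrt{\rho(n)/n}$ for all $L\ge1$,** where $W_L$ is $\hat\theta_L-\hat\theta_0$ minus its mean. This follows from Lemma 12, Chebyshev's inequality and $\sum_L\exp(-2L)<\infty$.

On these events, for large $A_0$,

$$|W_L|\le T_L\lesssim\exp(3L)\sqrt{\rho(n)/n}.$$

Let $b_L=C\sqrt{(e\wedge\rho(nL))(f\wedge\rho(nL))}$ be the bias bound from Lemma 12. It is nonincreasing in $L$. Let $L^\circ$ be the smallest $L\ge1$ with $b_L\le T_L$. Taking $A_0\ge C$ ensures $L^\circ\le\bar L$.

For $L\ge L^\circ$ we have $|\hat\theta_L-\theta-W_0|\le2T_L$. Thus $\hat L\le L^\circ$, and

$$|\hat\theta_{\hat L}-\theta|\le|W_0|+6T_{L^\circ}.$$

For every $L\ge1$ we have $T_{L^\circ}\lesssim b_L+T_L$. This is clear for $L\ge L^\circ$. For $L<L^\circ$, it follows from $T_{L^\circ}=\exp(3)T_{L^\circ-1}<\exp(3)b_{L^\circ-1}\le\exp(3)b_L$.

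It remains to choose $L$. Write $\rho_*=\rho(n\ell)$ and $s=e\wedge f$. If $\rho_*\ge e\vee f$, take $L=1$, which gives $b_1^2+T_1^2\lesssim ef+1/n$, as required.

Otherwise take $L=\lceil\ell/14\rceil$. The monotonicity properties of $\rho$ give $\rho(nL)\le14\rho_*$ and $\rho(n)\le L\rho(nL)$. Hence $b_L^2\lesssim(e\wedge\rho_*)(f\wedge\rho_*)=\rho_*(s\wedge\rho_*)$, and

$$T_L^2\lesssim\frac{\exp(7L)\rho_*}n\lesssim\frac{\rho_*\sqrt{3+ns}}n\lesssim\frac1n+\rho_*\sqrt{\frac sn}\lesssim\frac1n+\rho_*^2s\le\frac1n+\rho_*(s\wedge\rho_*).$$

This proves Theorem 2. Since $\rho_{P_X}\le\rho_\nu$ on $\mathcal P(\nu)$, it also proves the upper bound in Theorem 1. ∎

### A.3 The upper bound in Theorem 3

We use the second-order correction of Robins et al. (2008), restricted to a finite set $S$ of atoms. Assume $n\ge2$, and put $V_i=D_i(Y_i-\hat g(1,X_i))/\hat m(X_i)$. Define

$$\tilde\psi_1=\frac1n\sum_iw(X_i)\{\hat g(1,X_i)+V_i\}+\frac1{n(n-1)}\sum_{i\ne j}w(X_i)V_i\Big(1-\frac{D_j}{\hat m(X_j)}\Big)\frac{\mathbf 1\{X_i=X_j\in S\}}{\nu\{X_i\}}.$$

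Taking expectations gives

$$\mathbb E\tilde\psi_1-\psi_1=\int_{S^c}\frac{wuv}{\hat m}\,d\nu-\int_S\frac{wu^2v}{\hat m^2}\,d\nu.\tag{13}$$

The kernel of the second sum has second moment at most $c^{-4}|S|$. Its conditional mean given either observation is bounded by $c^{-2}$. The variance formula for second-order U-statistics therefore gives ${\rm Var}\,\tilde\psi_1\lesssim1/n+|S|/n^2$.

The choice $S=\varnothing$ is the doubly robust estimator, with mean squared error $\lesssim1/n+e_1f$. The choice $S=\{x:\nu\{x\}>1/(n^2f)\}$ has mean squared error

$$\lesssim\frac1n+f^2+f\,\nu(S^c)+\frac{|S|}{n^2}=\frac1n+f^2+f\rho_\nu(n^2f).$$

Use the choice with the smaller bound in each arm, and apply Markov's inequality. This argument does not use overlap of the true $m$. ∎

### A.4 Proof of Corollary 4

The upper bound $1/n+ef$ was just proved. For the lower bound, suppose that $e=e_1$, and take

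$$P_X=\nu,\qquad m=\hat m+c\sqrt f/2,\qquad g(1,\cdot)=\hat g(1,\cdot)+c\sqrt e\,{\rm sign}\,w,\qquad g(0,\cdot)=\hat g(0,\cdot).$$

This law lies in both models. By (13) with $S=\varnothing$, the bias is $\gtrsim\sqrt{ef}$, while the variance is $\lesssim1/n$. Hence the quantile risk is $\gtrsim ef$ when $nef$ exceeds a large constant. Appendix D covers the remaining case. The two criteria follow by comparing $1/n+ef$ with Theorems 1 and 3. ∎

## Appendix B. Proofs omitted from Section 4

**Proof of Lemma 5.** Suppose that the conclusion fails. Then some estimator has error less than $\delta|\Delta|/4$ with probability at least $1-\gamma$ under every $P\in\mathcal F$. The event

$$E_\kappa=\{|\hat\theta-\theta_0-\kappa\Delta|<\delta|\Delta|/2\}$$

has $Q_\kappa$-probability at least $1-\gamma-\delta=2\delta$, and hence $Q_0$-probability at least $\delta$. The events $E_\kappa$ for $\kappa=0,\delta,\dots,\lfloor1/\delta\rfloor\delta$ are disjoint, and there are more than $1/\delta$ of them. This is a contradiction. ∎

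**Proof of Lemma 6.** Let $F_*$ be the law of the Poisson process with intensity $z$. The process with intensity $(1+H)z$ has likelihood ratio

$$\mathcal L_H=\exp\Big(-\int H\,dz\Big)\prod_i(1+H(o_i))$$

with respect to $F_*$, where the $o_i$ are its points. The Poisson product formula gives $\mathbb E_*[\mathcal L_H\mathcal L_{H'}]=\exp(\int HH'\,dz)$.

Condition 2 implies $F^0\ge\eta F_*$. Expanding the exponential gives

$$\chi^2(F^1\|F^0)\le\frac1\eta\,\mathbb E_*\Big(\frac{dF^1}{dF_*}-\frac{dF^0}{dF_*}\Big)^2=\frac1\eta\sum_{k\ge1}\frac1{k!}\int\Big(\mathbb E\prod_{i\le k}H^1(o_i)-\mathbb E\prod_{i\le k}H^0(o_i)\Big)^2dz^{\otimes k}.$$

The terms with $k\le J$ vanish. In the others, telescoping the products bounds the difference by $k\vartheta$. Using $i+1\le2^i$ and $i!\ge(i/3)^i$, the sum is at most

$$\vartheta^2\sum_{k>J}\frac{k^2B^k}{k!}=\vartheta^2B\sum_{i\ge J}\frac{(i+1)B^i}{i!}\le\vartheta^2B\sum_{i\ge J}\Big(\frac{6B}J\Big)^i\le2\vartheta^2B\Big(\frac{6B}J\Big)^J.\qquad∎$$

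**Proof of Lemma 7.** Consider Poisson processes with intensities $Z_0,Z_1,\dots$. Marginally they are independent, and the $j$th has law $\kappa F_j^1+(1-\kappa)F_j^0$ for $j\ge1$. The $\chi^2$ divergence of their joint law from the law at $\kappa=0$ is

$$\prod_j(1+\kappa^2\chi_j^2)-1\le\exp(\delta^2/2)-1\le\delta^2.$$

The total variation distance is therefore at most $\delta/2$.

Pool the points, order them at random, and keep the first $n$. Given $Z$ and the event that there are at least $n$ points, the result has law $P^{\otimes n}$. That event fails with probability at most $\mathbb P({\rm Poi}(2n)<n)\le2/n$. Hence ${\rm TV}(Q_\kappa,Q_0)\le\delta/2+4/n\le\delta$. ∎

**Proof of Lemma 8.** Let $T$ be the Chebyshev polynomial of degree $J$, rescaled to $[J^{-2},1]$. Let $y_0<\dots<y_J$ be the points where it alternates between $1$ and $-1$. Let $\omega_i$ be the value at zero of the $i$th Lagrange basis polynomial for these nodes.

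Then $\sum_i\omega_ip(y_i)=p(0)$ for every polynomial $p$ of degree at most $J$, which gives the two identities. Since zero lies to the left of all nodes, the $\omega_i$ alternate in sign. Therefore

$$\sum_i|\omega_i|=|T(0)|=\cosh\Big(J\log\frac{J+1}{J-1}\Big)\le\Big(\frac{J+1}{J-1}\Big)^J\le9.\qquad∎$$

## Appendix C. Proofs for the ATT

Take $w\equiv1$. Since $\mathbb EY=\mathbb E[m(X)g(1,X)+(1-m(X))g(0,X)]$,

$$\theta^{\rm ATT}=\frac{\mathbb EY-\psi_0}{\mathbb ED},\qquad\mathbb ED\ge c/2.$$

Let $\bar Y$ and $\bar D$ be the sample means.

For the upper bounds, take the estimator $\hat\psi_0$ from Appendix A at level $\gamma/2$. The estimator $(\bar Y-\hat\psi_0)/(\bar D\vee(c/2))$ has error

$$\lesssim|\hat\psi_0-\psi_0|+|\bar Y-\mathbb EY|+|\bar D-\mathbb ED|.$$

The last two terms are $\lesssim n^{-1/2}$ with probability at least $1-\gamma/2$. This proves all three upper bounds.

For the lower bounds, clip any ATT estimator $\hat\theta$ to $[-1,1]$. Then $\bar Y-\bar D\hat\theta$ estimates $\psi_0$ with error at most $|\hat\theta-\theta^{\rm ATT}|+|\bar Y-\mathbb EY|+|\bar D-\mathbb ED|$. By Chebyshev's inequality and Appendix D, in either model,

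$$\mathfrak M^{\psi_0}_{n,(1+\gamma)/2}\lesssim\mathfrak M^{\rm ATT}_{n,\gamma}+\frac1n\lesssim\mathfrak M^{\rm ATT}_{n,\gamma}.$$

Sections 4 and 5, with the labels exchanged and $h=0$ in (3), bound the left side from below by the claimed rates. ∎

## Appendix D. Proof of the $1/n$ lower bounds

Choose the arm $a$ with $e_a=e\ge1/n$, taking $a=0$ for the ATT. Let $\Pi_\kappa$ be the point mass at the law with $P_X=\nu$ and

$$g(a,x)=\hat g(a,x)+\kappa\varepsilon n^{-1/2}\,{\rm sign}\,w(x),$$

with the other nuisance functions equal to their estimates. For $\varepsilon\le c$, this law belongs to both models.

The one-observation $\chi^2$ divergence from the law at $\kappa=0$ is at most $2\varepsilon^2/(cn)$. Hence ${\rm TV}(Q_\kappa,Q_0)\le\delta$ for small $\varepsilon$.

Assumption 2 at $t=1$ gives $\int|w|\,d\nu\ge c^2$. Each target considered above is therefore affine in $\kappa$, with slope at least $c^2\varepsilon/\sqrt n$ in absolute value. Lemma 5 gives $\mathfrak M_{n,\gamma}\gtrsim1/n$. ∎
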